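# On the exact complexity of the non-associative Lambek calculus: derivation constraints and rigid grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivability in the non-associative Lambek calculus is known to be decidable in polynomial time. We show that, for the calculus without empty antecedents and with or without product, it is LOGCFL-complete and decidable in quadratic time. The exponent 2 is optimal under the Orthogonal Vectors conjecture. Both lower bounds hold for a single product-free constraint $A\vdash B$ over one primitive type.

For rigid product-free grammars given as part of the input, we classify the recognition of bracketed strings and of generalized functor-argument structures according to the order of types. At orders 3 and 4, a functor-argument structure can be checked in logarithmic space, whereas deciding if a bracketed string has one is LOGCFL-complete.

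**Keywords** CATEGORIAL GRAMMARS, NON-ASSOCIATIVE LAMBEK CALCULUS, FUNCTOR-ARGUMENT STRUCTURES, LOGCFL, FINE-GRAINED COMPLEXITY

## 1 Introduction and background

The subject of this paper is the cost of deduction in non-associative Lambek grammars. The inference algorithm of Béchet and Foret (2005) divides a deduction into two parts. The first is a functor-argument structure, which the learner receives. The second is a set of derivation constraints $A\vdash B$, which the learner records without proving them. We ask how hard each part is to compute. The answer determines the complexity of the calculus itself.

**Categorial grammars.** *Types* are built from primitive types with $/$, $\backslash$ and the product $\bullet$. In $A/B$ and $B\backslash A$, we call $B$ the *denominator*. In a sequent $\Gamma\vdash C$, the antecedent $\Gamma$ is a nonempty binary tree of types. The calculus $NL^\bullet$ has the axioms $A\vdash A$, the rules

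$$\frac{(\Gamma,B)\vdash A}{\Gamma\vdash A/B}\,/R\qquad \frac{\Gamma\vdash A\quad \Delta[B]\vdash C}{\Delta[(B/A,\Gamma)]\vdash C}\,/L\qquad \frac{\Gamma\vdash A\quad\Delta\vdash B}{(\Gamma,\Delta)\vdash A\bullet B}\,{\bullet}R\qquad \frac{\Delta[(A,B)]\vdash C}{\Delta[A\bullet B]\vdash C}\,{\bullet}L$$

and the mirror images $\backslash R$, $\backslash L$ of the first two. Cut is admissible (Lambek (1961)). We write $NL$ for the product-free fragment.

A *constraint* is a sequent whose antecedent is one type. If $\Gamma^\bullet$ is obtained from $\Gamma$ by replacing commas with products, then $\Gamma\vdash C$ is derivable iff $\Gamma^\bullet\vdash C$ is.

The *order* of a product-free type is $0$ for a primitive type, and otherwise is given by $o(A/B)=o(B\backslash A)=\max(o(A),o(B)+1)$.

A *grammar* assigns finitely many product-free types to each word and has a primitive main type $S$. It is *rigid* if each word has at most one type. Its order is the largest order of its types. It generates a bracketed string if replacing the words by some of their types gives a tree $\Gamma$ with $\Gamma\vdash S$. It generates a string if it generates one of its bracketings.

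**Complexity.** LOGCFL is the class of problems that reduce in logarithmic space to a context-free language. We have

$$\text{LOGSPACE}\subseteq\text{NLOGSPACE}\subseteq\text{LOGCFL}\subseteq\text{NC}^2\subseteq\text{P}.$$

Completeness refers to logspace many-one reductions. Types are written out in full, and time is measured on a random access machine with words of logarithmic length. We use three known results.

- LOGCFL is the class accepted by alternating logspace machines with accepting computation trees of polynomial size (Ruzzo (1980)).
- LOGCFL is the class accepted by logspace-uniform circuits of polynomial size and logarithmic depth, with binary $\wedge$, unbounded $\vee$, and negations only at the inputs (Venkateswaran (1991)).
- The Strong Exponential Time Hypothesis implies the *Orthogonal Vectors conjecture* (Williams (2005)). This conjecture concerns two lists of $M$ vectors in $\{0,1\}^\ell$. It says that for no $\varepsilon>0$ can one decide in time $O(M^{2-\varepsilon}\mathrm{poly}(\ell))$ whether a vector of the first list is orthogonal to a vector of the second.

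**Complexity of Lambek calculi.** The associative calculus is NP-complete with product (Pentus (2006)) and without it (Savateev (2012)). Polynomial algorithms were given for $NL$ by Aarts and Trautwein (1995) and for $NL^\bullet$ by de Groote (1999). Buszkowski (2005) extended the polynomial bound to nonlogical axioms, and Capelletti (2007) developed parsing methods. To our knowledge, neither $NL$ nor $NL^\bullet$ had been shown complete for any class.

**Results.** We prove that $NL$ and $NL^\bullet$ are LOGCFL-complete and decidable in time $O(n^2)$. Under the Orthogonal Vectors conjecture, neither is decidable in time $O(n^{2-\varepsilon})$. For the membership problem of rigid grammars, with the grammar in the input, we obtain the following classification.

| bound on the order | input: functor-argument structure | input: bracketed string |
|---|---|---|
| at most 2 | in LOGSPACE | in LOGSPACE |
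| 3 or 4 | in LOGSPACE | LOGCFL-complete |
| fixed, at least 5 | NLOGSPACE-complete | LOGCFL-complete |
| none | LOGCFL-complete | LOGCFL-complete |

**Organization of the paper.** Section 2 collects the known descriptions of derivability that we need. Section 3 gives the algorithm. Section 4 shows how the choice between functor and argument can simulate a table lookup. Section 5 proves the lower bounds, and Section 6 the classification. Section 7 contains final remarks.

## 2 Derivation constraints in $NL$

### 2.1 GAB deductions and FA structures

A *generalized AB deduction*, or GAB deduction, combines product-free types by a forward rule and a backward rule:

$$\frac{A/B\quad C}{A}\qquad\qquad\frac{C\quad B\backslash A}{A}\qquad\qquad\text{provided that } C\vdash B.$$

The premise $C$ is the *argument* and the other premise is the *functor*. For a tree $\Gamma$, let $Val(\Gamma)$ be the set of conclusions of the GAB deductions whose tree of leaves is $\Gamma$. We call them the *values* of $\Gamma$. For a single type, $Val(A)=\{A\}$. Every value is a *head subtype* of a leaf, that is, it results from the leaf by removing zero or more outer denominators.

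**Theorem 1 (Béchet and Foret (2003))** *If $\Gamma$ is product-free and $q$ is primitive, then $\Gamma\vdash q$ iff $q\in Val(\Gamma)$.*

A *functor-argument structure*, or FA structure, is a bracketed string in which each internal node is marked forward or backward. A grammar generates it if, for some choice of types of the words, there is a GAB deduction of $S$ that follows the marks.

### 2.2 Contexts

A *context* is a type with one hole $\square$. We define by simultaneous induction a relation $\le$ on types and two kinds of *elementary* contexts, *expanding* and *contracting*. Below, $P$ denotes an *expanding context*, meaning a composition of zero or more elementary expanding ones. Likewise $N$ denotes a *contracting context*.

- (Ax) $q\le q$ for primitive $q$.
- (Mon) If $A\le B$ and $C\le D$, then $A\bullet C\le B\bullet D$, $\ A/D\le B/C$ and $D\backslash A\le C\backslash B$.
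- (Ctx) If $A\le B$, then $N[A]\le P[B]$.
- (P1) If $A\le B$, then $P[\square\bullet B]/A$ and $A\backslash P[B\bullet\square]$ are elementary expanding.
- (P2) If $A\le B$, then $B/N[\square\backslash A]$ and $N[A/\square]\backslash B$ are elementary expanding.
- (N1) If $A\le B$, then $N[\square/B]\bullet A$ and $A\bullet N[B\backslash\square]$ are elementary contracting.

This is de Groote's calculus, with its contexts split into elementary factors. We include a proof for this presentation.

**Lemma 2 (de Groote (1999))** *$A\le B$ iff $A\vdash B$ in $NL^\bullet$.*

**Proof:** A simultaneous induction shows that $A\le B$ implies $A\vdash B$, and that $X\vdash P[X]$ and $N[X]\vdash X$ for all types $X$.

For the converse, note that consecutive uses of (Ctx) can be merged. So whenever $X\le Y$, we can write $X=N[X']$ and $Y=P[Y']$, where $X'\le Y'$ comes from (Ax) or (Mon). We claim that each of

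$$A\bullet B\le C,\qquad A\le C/B,\qquad B\le A\backslash C$$

holds iff there is a decomposition of one of the following kinds:

- (i) $C=P'[C_1\bullet C_2]$ with $A\le C_1$ and $B\le C_2$;
- (ii) $A=N'[A_1/A_2]$ with $B\le A_2$ and $A_1\le C$;
- (iii) $B=N'[B_1\backslash B_2]$ with $A\le B_1$ and $B_2\le C$.

For $A\bullet B\le C$, the case $N=\square$ gives (i). Otherwise the outermost factor of $N$ has one of the two forms in (N1), which give (ii) and (iii). For $A\le C/B$, the case $P=\square$ gives (ii). Otherwise the outermost factor of $P$ comes from (P1), giving (i), or from (P2), giving (iii). The third inequality is symmetric. In each case the same rules rebuild the inequality from the decomposition. Hence the three inequalities are equivalent.

We now show that $\Gamma\vdash C$ implies $\Gamma^\bullet\le C$, by induction on derivations. Axioms and ${\bullet}R$ follow from (Ax) and (Mon). The rule ${\bullet}L$ does not change $\Gamma^\bullet$. The rules $/R$ and $\backslash R$ follow from the claim.

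For $/L$, repeated use of the claim gives a type $C'$ such that, for every $X$, $\Delta[X]^\bullet\le C$ iff $X\le C'$. The premises give $\Gamma^\bullet\le A$ and $B\le C'$. Hence $B/A\le C'/\Gamma^\bullet$, and so $(B/A)\bullet\Gamma^\bullet\le C'$, as required. The rule $\backslash L$ is symmetric. ■

### 2.3 Product-free constraints

**Notation.** We put $X/[\,]=X$ and $X/[A_1,\dots,A_r]=(X/[A_2,\dots,A_r])/A_1$. Thus $A_1$ is the outermost denominator.

Part (1) of the next property is the known description of $NL$ by monotonicity and type raising (see Kandulski (1988), Aarts and Trautwein (1995)).

**Property 3** *Let all types be product-free.*

1. *$A\vdash B$ iff one of the following conditions, or its mirror image, holds:*
   - *(Ax) $A=B$ is primitive;*
   - *(Mon) $A=A_1/A_2$ and $B=B_1/B_2$, with $B_2\vdash A_2$ and $A_1\vdash B_1$;*
   - *(Lift) $B=B_1/(B_2\backslash B_3)$, with $A\vdash B_2$ and $B_3\vdash B_1$.*
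2. *If $B$ is primitive, or if $o(A)\le2$ and $o(B)\le1$, then $A\vdash B$ iff $A=B$.*
3. *$A\vdash B/[T_1,\dots,T_m]$ iff $C\vdash B$ for some value $C$ of $(\cdots((A,T_1),T_2)\cdots,T_m)$.*

In (Mon) and (Lift), we call the first premise the *side* premise and the second the *main* premise.

**Proof:** (1) Without product, $\square$ is the only contracting context and (P1) is unavailable. Apply Lemma 2 and remove the outermost factor of $P$, if there is one.

(2) For primitive $B$, only (Ax) applies. Now let $o(A)\le 2$ and $o(B)\le1$, with, say, $B=B_1/q$ and $q$ primitive. Since (Lift) needs a succedent of order at least 2, we have $A=A_1/A_2$ with $q\vdash A_2$ and $A_1\vdash B_1$. As $o(A_2)\le1$, only (Ax) can give $q\vdash A_2$. So $A_2=q$, and $A_1=B_1$ by induction.

(3) For $m=1$, (Mon) corresponds to the forward rule and (Lift) to the backward rule. The general case follows by induction. ■

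## 3 Algorithm on sequents

Without product, tabulating Property 3(1) decides a constraint in quadratic time. With product, a search over the two ends of each context seems necessary. We show that the lower end of an elementary context determines its upper end. The well-bracketing behind this fact is akin to the balance condition on proof nets of de Groote and Lamarche (2002).

### 3.1 Matching the ends of a context

Fix a constraint of $NL^\bullet$ and consider the syntax trees of its two types. The root of the antecedent is *negative* and the root of the succedent is *positive*. A denominator has the sign opposite to that of its parent, and every other child has the sign of its parent. Positive divisions and negative products have *weight* $+1$. The other internal nodes have weight $-1$.

Let $\tau_u$ be the type at node $u$. If $x$ is $u$ or a descendant of $u$, let $\tau_{u,x}$ be $\tau_u$ with a hole at $x$. Let $w(u,x)$ be the total weight of the path from $u$, included, to $x$, excluded.

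**Definition.** The pair $(u,x)$ is *good* if $u$ is positive and $\tau_{u,x}$ is expanding, or $u$ is negative and $\tau_{u,x}$ is contracting. It is *elementary* if, in addition, this context is elementary of that kind. We write $\pi(x)$ for the nearest proper ancestor $u$ of $x$ with $w(u,x)=0$, when there is one.

**Lemma 4 (Matching)** *If $(u,x)$ is good, then $u$ and $x$ have the same sign, $w(u,x)=0$, and $w(y,x)\le0$ for all $y$ on the path from $u$ to $x$. If $(u,x)$ is elementary, then $u=\pi(x)$.*

**Proof:** We use induction on the length of the path. The three properties hold for the empty path and are preserved by concatenation. So we may assume that $(u,x)$ is elementary. Let $u'$ be the child of $u$ on the path and $x'$ the parent of $x$. In each rule the pair $(u',x')$ is good, so $u'$ and $x'$ have the same sign. The cases are:

| rule | $u$ | $u'$ | $x'$ | $x$ |
|---|---|---|---|---|
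| (P1) | positive division | positive | positive product | positive |
| (P2) | positive division | negative | negative division | positive |
| (N1) | negative product | negative | negative division | negative |

Thus $u$ has weight $+1$ and $x'$ has weight $-1$. By the induction hypothesis for $(u',x')$, we get $w(u,x)=0$ and $w(y,x)\le-1$ for every $y$ strictly between $u$ and $x$. ■

In each case, the condition $A\le B$ of the rule relates the children of $u$ and $x'$ that lie off the path. The occurrence of $A$ is negative and that of $B$ is positive.

### 3.2 The algorithm

We use three families of propositional atoms:

- $\mathsf{Der}(u,v)$, for negative $u$ and positive $v$, stands for $\tau_u\le\tau_v$;
- $\mathsf{Good}(u,x)$ stands for "$(u,x)$ is good";
- $\mathsf{El}(x)$ stands for "$(\pi(x),x)$ is elementary".

**Algorithm for $\Gamma\vdash C$**

1. Build the signed trees of $\Gamma^\bullet\vdash C$ and compute $\pi$.
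2. Write all instances of the following Horn clauses whose atoms are defined.
   - (a) $\mathsf{Der}(u,v)$, if $u$ and $v$ carry the same primitive type.
   - (b) $\mathsf{Der}(u,v)\leftarrow$ the two $\mathsf{Der}$ atoms required by (Mon), if $u$ and $v$ carry the same connective.
   - (c) $\mathsf{Der}(\pi(x),v)\leftarrow\mathsf{El}(x),\mathsf{Der}(x,v)$, and $\mathsf{Der}(u,\pi(x))\leftarrow\mathsf{El}(x),\mathsf{Der}(u,x)$.
   - (d) $\mathsf{Good}(x,x)$, and $\mathsf{Good}(u,x)\leftarrow\mathsf{Good}(u,\pi(x)),\mathsf{El}(x)$.
   - (e) $\mathsf{El}(x)\leftarrow\mathsf{Good}(u',x'),\mathsf{Der}(a,b)$. Here $u=\pi(x)$, the nodes $u',x'$ are as in Lemma 4, and $a,b$ are the negative and the positive off-path children of $u$ and $x'$. This clause is written only if the signs and connectives of $u$ and $x'$, and the directions of the path at these two nodes, fit one of the six forms in (P1), (P2), (N1).
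3. Accept iff the $\mathsf{Der}$ atom of the two roots follows from the clauses.

**Theorem 5 (Upper bounds)** *Derivability of a sequent of length $n$ in $NL^\bullet$ is decidable in time $O(n^2)$ and belongs to LOGCFL. Membership of a string, a bracketed string or an FA structure in a product-free grammar given in the input also belongs to LOGCFL.*

**Proof:** *Correctness.* Every clause is sound for the stated meanings. Conversely, every true atom follows from the clauses, by induction on the definition of $\le$ and of contexts. Indeed, by Lemma 4 every elementary factor runs from some $\pi(x)$ to $x$. Clause (e) builds such a factor, (d) composes factors, and (c) applies (Ctx) one factor at a time. Lemma 2 then gives correctness.

*Time.* Each $\pi(x)$ is found in time $O(n)$ by walking upwards. Each clause is determined by its form and at most two nodes, so there are $O(n^2)$ clauses. Horn consequence is decidable in linear time (Dowling and Gallier (1984)).

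*LOGCFL.* Write $|\tau|$ for the number of nodes of $\tau$. Assign size $|\tau_u|+|\tau_v|$ to $\mathsf{Der}(u,v)$, size $|\tau_u|-|\tau_x|$ to $\mathsf{Good}(u,x)$, and size $|\tau_{\pi(x)}|-|\tau_x|$ to $\mathsf{El}(x)$. In (c) and (d), the sizes of the premises add up to the size of the conclusion. In (b) and (e), they add up to two less.

By induction, a proof tree of an atom of size $s$ has at most $s+1$ leaves for a $\mathsf{Good}$ atom, and at most $s$ leaves for any other atom. So proof trees have linear size. Signs, weights and $\pi$ are computable in logarithmic space. An alternating machine can therefore store one atom, guess a clause for it, and branch universally to the premises. Ruzzo's theorem applies.

*Grammars.* By Theorem 1, the machine can guess a GAB deduction from the root. It stores the limits of a constituent and a pointer to a head subtype in the lexicon. It respects any brackets and marks in the input, and at each node it opens an extra branch to verify the constraint. The computation tree has polynomial size. ■

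## 4 Tables made of types

From now on all types are product-free. The constructions use one primitive type $p$.

We shall build a sequence of types $T_1,\dots,T_m$ that behaves as a table. A counter moves along it from left to right. When the counter is the functor, it skips an entry. When it is the argument, the entry replaces it by a new type.

Let $E=p\backslash p$. Write $X/E^r$ for $X/[E,\dots,E]$ with $r$ copies of $E$, and put $U_r=p/E^r$.

**Lemma 6 (Counters)**

1. *If $p\vdash X$, then $p\vdash X/E^r$. In particular $p\vdash U_r$.*
2. *If $s\le r$ and $E\vdash A_i$ for all $i$, then $p/[A_1,\dots,A_s]\vdash U_r$.*
3. *If $X/[A_1,\dots,A_s]\vdash U_r$, then $s\le r$.*

**Proof:** For (1), apply (Lift) $r$ times. For (2), apply (Mon) $s$ times to $p\vdash U_{r-s}$. For (3), let $s\ge1$. The antecedent is not $p$, which excludes (Ax) and (Lift). So (Mon) applies, $r\ge1$, and $X/[A_2,\dots,A_s]\vdash U_{r-1}$. Conclude by induction. ■

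**Definition.** A *table* with states $1,\dots,k$ is specified in two stages.

*First stage.* Choose integers $0=e_0<e_1<\dots<e_k=m$ and types $H_1,\dots,H_m$ with $p\vdash H_i$. The *block* of state $a$ is $J_a=\{e_{a-1}+1,\dots,e_a\}$. Put

$$F_i=p\backslash(H_i/E^{m-i}),\qquad Z_a=p/[F_1,\dots,F_{e_a-1}].$$

Lemma 6(1) and (Mon) give $E\vdash F_i$. Hence, by Lemma 6(2) and (3),

$$Z_a\vdash U_r\quad\text{iff}\quad e_a-1\le r.\tag{$*$}$$

*Second stage.* Choose *outputs* $Y_1,\dots,Y_m$ with $Y_i\vdash H_i$. They may contain the types $Z_a$, which depend only on the first stage. For $i\in J_a$, put

$$T_i=U_{e_a-i}\,\backslash\,(Y_i/[F_{i+1},\dots,F_m]).$$

Finally, let $\Theta(\Gamma)=(\cdots((\Gamma,T_1),T_2)\cdots,T_m)$. Note that $Val(\Theta(\Gamma))$ is the union of the sets $Val(\Theta(X))$ for $X\in Val(\Gamma)$.

**Lemma 7 (Lookup)** $Val(\Theta(Z_a))=\{Y_i: i\in J_a\}$.

**Proof:** First, $T_i\vdash F_i$. This follows by (Mon) from $p\vdash U_r$, $Y_i\vdash H_i$ and $E\vdash F_j$.

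We show by induction on $j$ that the values after $T_1,\dots,T_j$ are exactly:

- the *counter* $p/[F_{j+1},\dots,F_{e_a-1}]$, if $j<e_a$;
- the *loaded* types $Y_i/[F_{j+1},\dots,F_m]$, for $i\in J_a$ with $i\le j$.

This is clear for $j=0$. Consider the step from $j-1$ to $j$, and let $j\in J_b$.

Since $T_j\vdash F_j$, the forward rule removes $F_j$ from every loaded type, and also from the counter if $j<e_a$. If $j=e_a$, the counter is $p$ and the forward rule does not apply to it.

The backward rule needs a value that derives $U_{e_b-j}$. A loaded type begins with $m-j+1>e_b-j$ denominators, so Lemma 6(3) excludes it. The counter is present iff $j\le e_a$, that is, iff $b\le a$. It then has $e_a-j$ denominators, so it derives $U_{e_b-j}$ iff $a\le b$. Hence the backward rule applies exactly when $j\in J_a$, and it yields $Y_j/[F_{j+1},\dots,F_m]$.

This completes the induction. The case $j=m$ is the lemma. ■

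**Example 1** Let $J_1=\{1,2\}$ and $J_2=\{3\}$. Then $T_1=U_1\backslash(Y_1/[F_2,F_3])$, $T_2=p\backslash(Y_2/F_3)$ and $T_3=p\backslash Y_3$. The values are:

| start | after $T_1$ | after $T_2$ | after $T_3$ |
|---|---|---|---|
| $Z_1=p/F_1$ | $Y_1/[F_2,F_3],\ \ p$ | $Y_1/F_3,\ \ Y_2/F_3$ | $Y_1,\ Y_2$ |
| $Z_2=p/[F_1,F_2]$ | $p/F_2$ | $p$ | $Y_3$ |

## 5 Lower bounds for $NL$

### 5.1 Simulating circuits

**Theorem 8 (Completeness)** *Derivability in $NL$ and in $NL^\bullet$ is LOGCFL-complete. It remains so for each of the following classes of product-free sequents over one primitive type $p$:*

1. *sequents $\Gamma\vdash p$ whose types have order at most 3;*
2. *constraints $A\vdash B$, with no bound on the order.*

**Proof:** Theorem 5 gives membership. For hardness, fix a language in LOGCFL. By Venkateswaran's theorem, an input of length $n$ can be turned in logarithmic space into a circuit with constant inputs, binary $\wedge$ and unbounded $\vee$. Its depth is at most $d=O(\log n)$, and its output gate $g$ is true iff the input is in the language.

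Number the gates $1,\dots,k$, where gate 1 is the only true constant and gate 2 is the only false constant. Let $R$ consist of the following triples:

- $(a,b,c)$ for each gate $c=a\wedge b$;
- $(a,a,c)$ for each input $a$ of a $\vee$-gate $c$;
- $(1,1,1)$, and $(2,2,c)$ for every $c$.

Define

$$Q_0=\{1\},\qquad Q_{h+1}=\{c:(a,b,c)\in R\text{ for some }a,b\in Q_h\}.$$

By induction, $Q_h$ contains only true gates, and contains all true gates of depth at most $h$. So it suffices to express the condition $g\in Q_d$.

**Proof of Theorem 8 (1):** Let $W=p\backslash(p/p)$. Let $D_a=p/[p,\dots,p]$ with $a+1$ denominators, and let $K_a=D_a/(p\backslash D_a)$. The types $W,\ p\backslash D_1,\dots,p\backslash D_k$ are distinct and have order 1. By Property 3(2), none of them derives another.

Take the table whose block $J_a$ has one index for the state $a$ itself, and one for each triple of $R$ that begins with $a$:

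| index $i$ | $H_i$ | $Y_i$ |
|---|---|---|
| state $a$ | $K_a$ | $K_a$ |
| triple $(a,b,c)$ | $(U_m/p)/W$ | $(Z_c/K_b)/W$ |

In both rows $p\vdash H_i$ holds by (Lift), using $p/p\vdash U_m/p$ in the second row. In the second row, $Y_i\vdash H_i$ follows by (Mon) from $Z_c\vdash U_m$ and $p\vdash K_b$. So this is a table.

No $Y_i$ derives $p$. This gives two facts.

- The backward rule does not apply to $(Y_i,W)$. Hence $Val((Y_i,W))$ is $\{Z_c/K_b\}$ for the index of a triple $(a,b,c)$, and is empty for the index of a state.
- $Y_i\vdash K_b$ iff $Y_i=K_b$. Indeed, (Lift) is excluded, and (Mon) forces the denominator of $Y_i$ to be $p\backslash D_b$.

Now put

$$\Gamma_0=Z_1,\qquad\Gamma_{h+1}=\big((\Theta(\Gamma_h),W),\ \Theta(\Gamma_h)\big).$$

We claim that $Val(\Gamma_h)=\{Z_c:c\in Q_h\}$. This holds for $h=0$. Assume it for $h$. By Lemma 7, the values of $\Theta(\Gamma_h)$ are the outputs in the blocks of the states of $Q_h$.

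By the first fact, the values of $(\Theta(\Gamma_h),W)$ are the types $Z_c/K_b$ such that $(a,b,c)\in R$ for some $a\in Q_h$. Every output has main connective $/$, so only the forward rule applies at the root of $\Gamma_{h+1}$. By the second fact, it applies to $Z_c/K_b$ iff $b\in Q_h$. This proves the claim.

The same reasoning, together with Theorem 1, gives

$$(p/K_g,\ \Theta(\Gamma_d))\vdash p\quad\text{iff}\quad g\in Q_d.$$

The types $U_r,K_a,H_i,F_i$ in use have order at most 2 and size $O(m)$. So $Z_a,Y_i,T_i$ and $p/K_g$ have order at most 3 and size $O(m^2)$. The sequent has size $O(2^dm^3)$, which is polynomial. It can be printed in logarithmic space, using $d$ bits for the position in the recursion and a constant number of counters. ■

**Proof of Theorem 8 (2):** Put

$$\langle X,X'\rangle=X/(p/X'),\qquad X\star X'=\langle X,X'\rangle\,/\,(p\backslash\langle p,p\rangle).$$

Both operations are monotone in both arguments. Take the table whose block $J_c$ has one index $i$ for each triple $(a,b,c)\in R$ that ends with $c$, where

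$$H_i=U_m\star U_m,\qquad Y_i=Z_a\star Z_b.$$

The triples $(2,2,c)$ make the blocks nonempty. We have $p\vdash H_i$ by (Lift) and monotonicity, and $Y_i\vdash H_i$ by $(*)$ and monotonicity.

For every type $V$,

$$Z_a\star Z_b\vdash V\star V\quad\text{iff}\quad Z_a\vdash V\text{ and }Z_b\vdash V.$$

Monotonicity gives the direction from right to left. In the other direction, (Lift) is excluded because the antecedent is not $p$. So (Mon) gives $Z_a/(p/Z_b)\vdash V/(p/V)$. Neither $p/V$ nor $Z_b$ has main connective $\backslash$, so (Mon) is forced twice more. It first gives $Z_a\vdash V$ and $p/V\vdash p/Z_b$, and then $Z_b\vdash V$.

Now put

$$V_0=U_{e_1-1},\qquad V_{h+1}=(V_h\star V_h)/[T_1,\dots,T_m].$$

By $(*)$, $Z_c\vdash V_0$ iff $c=1$. By Property 3(3) and Lemma 7, $Z_c\vdash V_{h+1}$ iff $Z_a\vdash V_h$ and $Z_b\vdash V_h$ for some $(a,b,c)\in R$. By induction, $Z_c\vdash V_h$ iff $c\in Q_h$. The constraint $Z_g\vdash V_d$ has size $O(2^dm^3)$ and is printed in logarithmic space as before. ■

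### 5.2 The exponent

**Theorem 9 (Quadratic lower bound)** *Assume the Orthogonal Vectors conjecture. Then for no $\varepsilon>0$ is derivability in $NL$ decidable in time $O(n^{2-\varepsilon})$, even for constraints over one primitive type (with no bound on the order).*

**Proof:** Complement the vectors of the second list. We are then given $x_1,\dots,x_M,y_1,\dots,y_M\in\{0,1\}^\ell$, with $\ell\ge1$, and must decide whether $x_j\le y_i$ coordinatewise for some $i,j$.

Put $\beta_0=U_1$ and $\beta_1=p$, so that $\beta_t\vdash\beta_s$ iff $s\le t$. Encode a vector $x$ as $\hat x=p/[\beta_{x(1)},\dots,\beta_{x(\ell)}]$. Neither $\beta_0$ nor $\beta_1$ has main connective $\backslash$, so two codes can only be compared by $\ell$ uses of (Mon). Hence $\hat x\vdash\hat y$ iff $x\le y$.

Let $\bot$ and $\top$ be the codes of the all-zero and all-one vectors. Define

$$C_{M+1}=p,\quad C_i=(\bot/C_{i+1})\backslash\hat y_i,\qquad\quad B_{M+1}=\bot/p,\quad B_j=\top/(B_{j+1}\backslash\hat x_j).$$

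By (Lift), $C_{i+1}\vdash C_i$ and $B_{j+1}\vdash B_j$. We show that $\top/C_1\vdash B_1$ iff $x_j\le y_i$ for some $i,j$.

Suppose that $x_j\le y_i$. Since $p\vdash C_{i+1}$, we have $\bot/C_{i+1}\vdash\bot/p\vdash B_{j+1}$. By (Mon), $B_{j+1}\backslash\hat x_j\vdash C_i\vdash C_1$. By (Mon) again, $\top/C_1\vdash B_j\vdash B_1$.

Conversely, suppose that $\top/C_1\vdash B_1$, and take the largest $j$ with $\top/C_1\vdash B_j$. We have $j\le M$, because $\top\nvdash\bot$. Maximality excludes (Lift), so (Mon) gives $B_{j+1}\backslash\hat x_j\vdash C_1$. Take the largest $i$ with $B_{j+1}\backslash\hat x_j\vdash C_i$. We have $i\le M$, because the antecedent is not $p$. Maximality again excludes (Lift), and (Mon) gives $\hat x_j\vdash\hat y_i$.

The constraint has size $O(M\ell)$ and is built in linear time. An algorithm running in time $O(n^{2-\varepsilon})$ would therefore refute the conjecture. ■

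## 6 Rigid grammars and functor-argument data

**Lemma 10 (Constraints of bounded order)**

1. *Constraints $A\vdash B$ with $o(A)\le4$ and $o(B)\le3$ are decidable in LOGSPACE.*
2. *For each fixed $r$, constraints with $o(A),o(B)\le r$ are decidable in NLOGSPACE.*
3. *Constraints with $o(A)\le3$ and $o(B)\le4$ are NLOGSPACE-hard, over one primitive type.*

**Proof of Lemma 10 (1):** Say that a constraint has *kind* $(s,t)$ if $o(A)\le s$ and $o(B)\le t$.

For kind $(2,3)$, the side premises of (Mon) and (Lift) have kind $(2,1)$. By Property 3(2) they are equality tests. They cannot both succeed, since $A$ would then be a proper subtype of itself. The main premise again has kind $(2,3)$, with a smaller succedent. So a deterministic loop on two pointers decides this kind.

For kind $(4,1)$, only (Ax) and (Mon) apply along the chain of main premises. The side premises have kind $(0,3)$, which we have just treated.

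For kind $(4,3)$, the chain of main premises begins with some number $j$ of (Mon) steps, followed by (Ax) or (Lift). The side premises of these (Mon) steps have kind $(2,3)$. The premises of (Lift) have kinds $(4,1)$ and $(2,3)$. It suffices to try every $j$. ■

**Proof of Lemma 10 (2):** Guess a rule of Property 3(1), verify its side premise by a recursive call, and replace the goal by its main premise. Consider the pair $(\max(o(A),o(B)),\,o(B))$ in lexicographic order. It does not increase on passing to a main premise. It decreases on passing to a side premise: (Mon) lowers the first component, and (Lift) lowers the second without raising the first. So the recursion has depth at most $(r+1)^2$, and each level stores a constant number of pointers. ■

**Proof of Lemma 10 (3):** We reduce from the reachability of vertex 1 in a directed graph on $\{1,\dots,k\}$. Add a loop at every vertex. Take the table whose block $J_a$ has one index $i$ for each edge $a\to b$, with $H_i=U_m$ and $Y_i=Z_b$. Put

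$$V_0=U_{e_1-1},\qquad V_{h+1}=V_h/[T_1,\dots,T_m].$$

By $(*)$, Property 3(3) and Lemma 7, $Z_a\vdash V_h$ iff there is a walk of length $h$ from $a$ to 1. So $Z_a\vdash V_k$ iff 1 is reachable from $a$. We have $o(Z_a)\le3$ and $o(V_k)\le4$, and the construction uses logarithmic space. ■

**Theorem 11 (Classification)** *Consider rigid product-free grammars given as part of the input, and let $r$ be a fixed bound on their order.*

1. *Membership of FA structures is in LOGSPACE if $r\le4$, and is NLOGSPACE-complete if $r\ge5$.*
2. *Membership of bracketed strings is in LOGSPACE if $r\le2$, and is LOGCFL-complete if $r\ge3$.*
3. *With no bound on the order, membership of FA structures, of bracketed strings and of strings is LOGCFL-complete, already for two words.*

*All the lower bounds hold with one primitive type.*

**Proof:** *Lower bounds.* For (2), take the sequent of Theorem 8(1) and introduce one word for each leaf, with main type $p$.

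For (1) and (3), take a constraint $Z\vdash V$ from Lemma 10(3) or from Theorem 8(2), respectively. Consider the grammar $x\mapsto p/V$, $y\mapsto Z$, with main type $p$. In the first case its order is at most 5. It generates the forward FA structure on $(x,y)$ iff $Z\vdash V$. The backward rule cannot apply, since $Z$ does not have main connective $\backslash$. So the same condition governs the bracketed string $(x,y)$ and the string $xy$.

*Upper bounds for FA structures.* All the LOGCFL bounds come from Theorem 5. For (1), note that in a rigid grammar an FA structure leaves only one possible label for each node. To find it, follow the functor edges down to a leaf, and remove one denominator from the type of that leaf for each edge followed.

These labels are computable in logarithmic space. We check that they exist, that their connectives agree with the marks, and that the root has label $S$. There remains one constraint $C\vdash B$ per internal node, with $o(C)\le r$ and $o(B)\le r-1$. We verify these one after another by Lemma 10(1) or (2).

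*Upper bound for bracketed strings when $r\le2$.* We compute in logarithmic space the only FA structure that can succeed, and test it by (1).

Suppose that there is a GAB deduction of $S$. By Property 3(2) all its constraints are identities. Hence a label of order 2 is never an argument. If the type of a leaf has exactly $s$ head subtypes of order 2, that leaf therefore supplies the functor at its first $s$ proper ancestors. Call these ancestors *special*. The mark and the argument type of a special node can be read from the leaf. At every other internal node, the functor has order 1 and the argument is primitive.

Let $\alpha(t)$ be the arity of the label of node $t$, that is, the number of its proper head subtypes. For an internal node $t$, let $\gamma(t)$ be the arity of its argument. This number is known at special nodes and is 0 at the others. If $t$ has children $t_1,t_2$, then

$$\alpha(t)=\alpha(t_1)+\alpha(t_2)-1-\gamma(t),$$

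whichever child is the functor. So $\alpha(t)$ is the sum of the arities of the leaves below $t$, minus the sum of $1+\gamma$ over the internal nodes of the subtree at $t$. These sums are computable in logarithmic space.

At a node that is not special, the argument must be the unique child of arity 0. This determines the remaining marks. We reject if any of these prescriptions is undefined or if two of them conflict. ■

## 7 Conclusion and remarks

Derivability in the non-associative Lambek calculus is LOGCFL-complete, with or without product. It therefore lies in $\text{NC}^2$, and it is not P-complete unless LOGCFL = P. Under the Orthogonal Vectors conjecture, its time exponent is exactly 2.

Theorem 11 measures what functor-argument marks contribute to recognition. The contrast is greatest at orders 3 and 4, where the marks reduce a LOGCFL-complete problem to logarithmic space. These orders are generally considered sufficient for linguistic description (Moot (2026)).

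The representation of types matters. Unification-based learners usually store types as directed acyclic graphs, and in that representation product-free constraints are P-complete. For membership, tabulate Property 3(1) over pairs of nodes. For hardness, share the two copies of $V_h$ in Theorem 8(2). The construction then has polynomial size for monotone circuits of any depth, whose evaluation is P-complete (Goldschlager (1977)).

Two questions remain. The constraints of Theorem 9 have unbounded order, and we do not know the best exponent for a fixed order. Our results also exclude empty antecedents. Allowing them makes $E=p\backslash p$ a theorem, so the counters of Section 4 would have to be redesigned.
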